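# Auditing a Weak Annotator with Fewer Strong Labels than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online classification of an arbitrary fixed stream of $T$ points in $\mathbb R^d$. Strong labels follow the linear noise model, and cheap labels come from a weak annotator who cannot be trusted. The learner must keep its regret below $\varepsilon T$ however biased this annotator is. For fixed $\varepsilon$ and $T\ge d\,\mathrm{polylog}\,T$, we give a learner that does so with $\widetilde O(r+d^{1-1/k})$ strong labels. Here $r$ is the unknown dimension of a subspace outside which the annotator follows the noise model of Malagò, Cesa-Bianchi and Renders with a given maximal noise rate, and $k$ is an integer of order $\log(1/\varepsilon)$. Except at the values of $\varepsilon$ where $k$ jumps, the bound is optimal among learners that decide on a strong query before seeing the point. For unrestricted learners we prove a lower bound of $\widetilde\Omega(r+d^{1/3})$. If the annotator happens to be unbiased, the stream is long enough and $\varepsilon\le c/\sqrt{\log T}$, the optimal number of strong labels over all learners is $\widetilde\Theta(\sqrt d/\varepsilon^2)$.

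## 1 Introduction

Selective sampling reduces the number of labels needed to classify a stream, but under the linear noise model its worst-case query bounds grow at least linearly with the dimension $d$ [5, 8]. This is unavoidable with one annotator. It is also a serious obstacle in document review, where $d$ is the size of a dictionary and the annotator is an attorney.

Malagò, Cesa-Bianchi and Renders [13] added a weak annotator, whose labels carry extra noise of rate $p$ on an unknown region. Their noise preserves the Bayes classifier, so a learner that believes the model could in principle do without strong labels. But the model may be wrong. Their paper closes by suggesting that disagreements between the annotators might reveal whether the weak source is useless or sufficient by itself. We ask how many strong labels it takes to find this out while learning, with a regret guarantee that holds in either case.

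Counting disagreements is not enough. An annotator who tosses coins disagrees with the attorney half of the time. Such an annotator is faithful if the true labels are pure noise, and useless if they are perfectly predictable. A validation set measures the error of a classifier, but not its distance from the Bayes error. It may therefore seem that checking the weak annotator is as expensive as learning from the strong one.

We show that, for every fixed accuracy and every sufficiently long fixed stream, checking is polynomially cheaper. Our learner has regret at most $\varepsilon T$ with any weak annotator. If the annotator follows the model of [13] with noise rate at most a given $p$, on a region of any shape, the learner uses $\widetilde O(d^{1-1/k})$ strong labels, where $k$ depends only on $p$ and $\varepsilon$. For $p=0.1$ this is $\widetilde O(\sqrt d)$ at $\varepsilon=0.013$ and $\widetilde O(d^{3/4})$ at $\varepsilon=4\cdot10^{-5}$, with constants depending on $p$ and $\varepsilon$. If the annotator violates the model on an unknown subspace of dimension $r$, the cost grows by $\widetilde O(r)$.

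The main tool is an audit that estimates sums of degree-$k$ polynomials of the unknown margins from about $d^{1-1/k}$ randomly placed labels, with no distributional assumption on the points. The weak labels tell us which polynomials will certify small regret. The resulting exponents are optimal for learners that decide on a strong query before seeing the point. For other learners a gap remains, which we close for unbiased annotators and small $\varepsilon$.

Weak teachers were studied in a nonparametric batch setting in [17]. Zhang and Chaudhuri [20] analyze a difference classifier for i.i.d. data; see also [7]. The bound of [20] on strong queries is at least linear in the VC dimension, even for a perfect weak labeler. That checking can cost $\sqrt d$ where estimation costs $d$ is known for Gaussian confidence balls [3] and for the verification of particular concept classes [9, 14]. Testing advice before using it appears in [4].

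The closest works to our audit estimate optimal performance from sublinear samples. Kong and Valiant [10] treat square loss and Gaussian classification, and obtain exponents of the form $1-1/k$ when the covariance is unknown. Lee et al. [11] combine moment estimates with polynomial approximation, under sub-Gaussian assumptions on the contexts. We use the same general plan, which goes back to [12], but on arbitrary streams. Subsampling the variables of a polynomial also appears in [1]. Our moment-matching lower bound follows [12, 16].

Section 2 gives the setting, the results and the algorithm. Section 3 develops its components, and Section 4 analyzes the audit and proves the upper bound. Section 5 contains the lower bounds, and Section 6 treats unbiased annotators.

## 2 Online Learning with an Audit

An *instance* consists of points $x_1,\dots,x_T\in\mathbb R^d$ with $\|x_t\|\le1$, a vector $u$ with $\|u\|\le d$ and $|u^\top x_t|\le1$, and a law for each label pair $(Y_t^w,Y_t^s)\in\{-1,+1\}^2$. All of these are fixed in advance, and $T\ge3$. The pairs are independent across rounds, and

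$$\mathbb E[Y_t^s]=\Delta_t=u^\top x_t .$$

The weak mean $\Delta_t^w=\mathbb E[Y_t^w]$ and the dependence within a pair are arbitrary.

At round $t$ the learner sees $x_t$, predicts $\hat y_t$, receives $Y_t^w$, and may query $Y_t^s$. Let $D_T$ be the number of strong queries. With $z_-=\max\{-z,0\}$, the regret against the Bayes classifier is

$$R_T=\mathbb E\sum_{t=1}^T(\hat y_t\Delta_t)_- .$$

A learner is *$\varepsilon$-safe* if $R_T\le\varepsilon T$ on every instance. It is *blind* if it decides whether to query $Y_t^s$ before round $t$ begins. This decision may depend on the whole past.

Fix $p\in(0,1/2)$ and let $\alpha=1-2p$. In [13], $\Delta_t^w$ equals either $\Delta_t$ or $\alpha\Delta_t$. Let $e_t$ be the distance from $\Delta_t^w$ to the segment between these two values. The *rank* $r$ of an instance is the least dimension of a subspace $W$ such that

$$\sum_{t:\,x_t\notin W}e_t\le T/\ln^2T .$$

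Thus $r\le d$ always, and $r=0$ in the model of [13] with any noise rate up to $p$.

When $e_t=0$, a weak mean $m\in[0,1]$ is compatible with the strong means in $I_m=[m,\min\{1,m/\alpha\}]$. We measure how much regret $k$ moments can conceal by

$$\varepsilon_k=\sup\ \mathbb E_{z\sim\nu_1}[z_-]. \tag{1}$$

The supremum is over $m\in[0,1]$ and distributions $\nu_0$ on $I_m$ and $\nu_1$ on $[-1,1]$ whose first $k$ moments agree. The sequence is nonincreasing, and $\varepsilon_1=1/2$. Let $\theta=(1-\sqrt\alpha)/(1+\sqrt\alpha)$. By Lemma 1 below, the least $k$ with $\varepsilon_k<\varepsilon$ is $(1+o(1))\ln(1/\varepsilon)/\ln(1/\theta)$ as $\varepsilon\to0$.

**Theorem 1.** Let $k\ge2$ and $\varepsilon>\varepsilon_k$. There is $C=C(p,k,\varepsilon)$ such that, if $T\ge Cd\ln^4T$, some blind $\varepsilon$-safe learner satisfies

$$\mathbb E[D_T]\le C\big(r+d^{1-1/k}\big)\ln^4T$$

on every instance, without knowing $r$. If $T\ge Cd^C\ln^4T$, the learner can be implemented with polynomially many arithmetic operations.

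**Theorem 2.** Let $\varepsilon<1/2$. For an $\varepsilon$-safe learner, let $D(r)$ be the supremum of $\mathbb E[D_T]$ over instances of rank at most $r$. The following hold with constants $c>0$ that do not depend on $d,r,T$ or the learner.

- (a) $D(r)\ge cr$ for $1\le r\le d$.
- (b) If the learner is blind and $\varepsilon<\varepsilon_{k-1}$, where $k\ge 2$, then $D(0)\ge cd^{1-1/k}$.
- (c) $D(0)\ge cd^{1/3}/\ln T$ whenever $T\ge1/c$.

So for fixed $\varepsilon\in(\varepsilon_k,\varepsilon_{k-1})$ and $T$ as in Theorem 1, the optimal cost for blind learners is $r+d^{1-1/k}$, up to factors polylogarithmic in $T$.

**Theorem 3.** There are absolute constants $c,C>0$ such that the following hold whenever $0<\varepsilon<1$ and $T\ge Cd\ln T/\varepsilon^2$.

- (a) Some polynomial-time $\varepsilon$-safe learner has $\mathbb E[D_T]\le Cd\ln T/\varepsilon^2$ always, and $\mathbb E[D_T]\le C\sqrt d\,\ln T/\varepsilon^2$ if $\sum_t(\Delta_t^w-\Delta_t)^2\le c\varepsilon^2T$.
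- (b) If $\varepsilon\le c/\sqrt{\ln T}$, every $\varepsilon$-safe learner, blind or not, has $\mathbb E[D_T]\ge c\sqrt d/(\varepsilon^2\ln T)$ on some instance with $\Delta_t^w=\Delta_t$ for all $t$.

Algorithm 1 is the learner of Theorem 1. It works in phases, each with a guess $\hat r$ of the rank. Points in a frequently visited low-dimensional subspace, called *redundant*, are learned from strong labels. The other points are learned from weak labels, under audit. The components and the constants $\delta,\xi,C_1$ are specified in the next two sections.

**Algorithm 1** (learning with an audit)

Start with $\hat r=1$ and $S=\emptyset$. At each round $t$:

1. Toss the sampling coins of the strong predictor and of the audit. Then observe $x_t$.
2. If $x_t$ is redundant, follow the strong predictor. Otherwise add $t$ to $S$, obtain $m_t$ from the weak forecaster, and predict $\operatorname{sgn}(m_t)$.
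3. Query $Y_t^s$ if some coin selected this round. Update the component that predicted.
4. Let $\widehat Q$ be the audit's estimate of $\sum_{s\in S}q_{m_s}(\Delta_s)$.
5. Raise an alarm if $\widehat Q>(\varepsilon_k+2\delta)|S|+C_1\xi T$. On an alarm with $\hat r<d$, double $\hat r$, empty $S$ and restart all components.

## 3 Components of the Algorithm

In Sections 3 and 4, $C$ denotes constants that depend only on $p,k,\varepsilon$. We set $\delta=(\varepsilon-\varepsilon_k)/3$ and $\operatorname{sgn}(0)=1$.

### Polynomial certificates

For $m,z\in[-1,1]$, let

$$\psi(m,z)=\operatorname{median}\{m,\alpha z,z\}-m .$$

This is the signed distance from $m$ to the segment between $\alpha z$ and $z$. It is 1-Lipschitz in each argument, and $|\psi|\le2$. Every $w$ in the segment satisfies $(w-m)\psi(m,z)\ge\psi(m,z)^2$. Hence

$$(\Delta_t^w-m)\,\psi(m,\Delta_t)\ge\psi(m,\Delta_t)^2-2e_t . \tag{2}$$

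**Lemma 1.** (i) There are a constant $K$ and polynomials $q_m$, $m\in[-1,1]$, taken from a finite family, with degree at most $k$ and coefficients bounded by $K$, such that for all $z\in[-1,1]$,

$$(\operatorname{sgn}(m)z)_-\le q_m(z)\le\varepsilon_k+\delta+K\psi(m,z)^2. \tag{3}$$

(ii) $\varepsilon_k\ge e^{-1/\sqrt\alpha}\theta^k/k$ for all $k$, and $\varepsilon_k\le4\theta^k$ for even $k$.

*Proof.* For fixed $m$, the supremum in (1) equals

$$\max_{\nu_0,\nu_1}\ \inf_{\deg q\le k}\big(\mathbb E_{\nu_1}[z_--q]+\mathbb E_{\nu_0}[q]\big),$$

with no constraint on the moments. The pairs of distributions form a compact convex set, so the minimax theorem applies. After shifting $q$ by a constant, the value is

$$\inf\Big\{\max_{I_m}q:\ \deg q\le k,\ \ q(z)\ge z_-\text{ on }[-1,1]\Big\}. \tag{4}$$

(i) Fix $m_0\in[0,1]$ and a feasible $q$ in (4) with $q<\varepsilon_k+\delta$ on $I_{m_0}$. The function $\psi(m_0,\cdot)$ vanishes only on $I_{m_0}$. So it is bounded away from zero on the compact set where $q\ge\varepsilon_k+\delta$, and the same holds uniformly for $m$ near $m_0$. This gives (3) for nonnegative $m$ in a neighborhood of $m_0$. Cover $[0,1]$ by finitely many such neighborhoods, and put $q_m(z)=q_{-m}(-z)$ for $m<0$.

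(ii) For $m>0$, let $h$ be the decreasing affine map from $[m,m/\alpha]$ onto $[-1,1]$. Then $h(0)=(1+\alpha)/(1-\alpha)$, so the Chebyshev polynomial of degree $k$ satisfies $\mathrm{Ch}_k(h(0))=(\theta^k+\theta^{-k})/2$. For even $k$, the polynomial

$$\frac{1+\mathrm{Ch}_k(h(z))}{1+\mathrm{Ch}_k(h(0))}$$

is nonnegative, at least 1 for $z\le0$, and at most $4\theta^k$ on $I_m$. For $m=0$, matching two moments forces $\nu_1$ to be concentrated at 0. This proves the upper bound.

For the lower bound take $m=\alpha$. A feasible $q$ is nonnegative on $I_\alpha=[\alpha,1]$. The extremal property of Chebyshev polynomials and the concavity of $\operatorname{arccosh}$ give

$$\frac1k\le q(-1/k)\le\mathrm{Ch}_k\big(h(-1/k)\big)\max_{I_\alpha}q\le\theta^{-k}e^{1/\sqrt\alpha}\max_{I_\alpha}q.\qquad\blacksquare$$

### The weak forecaster

The means $\Delta_t^w$ cannot be learned, because the noisy region is arbitrary. By (2) and (3), it suffices to make the forecast errors uncorrelated with $\psi$. We do this by defensive forecasting [19].

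**Lemma 2.** Let $\xi\in(0,1)$ and $T\ge Cd\ln T/\xi^2$. On any subsequence of rounds, one can choose $m_t\in[-1,1]$ before seeing $Y_t^w$, without strong labels, so that every prefix $S$ satisfies

$$\sum_{t\in S}(Y_t^w-m_t)\,\psi(m_t,\Delta_t)\le\frac\delta K|S|+\xi T. \tag{5}$$

If $T\ge Cd^C/\xi^2$, this can be done in polynomial time.

*Proof.* Take a $1/T$-net of the ball of radius $d$, of log-cardinality $O(d\ln T)$. Run exponential weights [6] over the net, giving $v$ the gain

$$(Y_t^w-m_t)\,\psi\big(m_t,\operatorname{clip}(v^\top x_t)\big)\in[-4,4],$$

where clip projects onto $[-1,1]$. The weighted average of $\psi(m,\operatorname{clip}(v^\top x_t))$ is continuous in $m$, nonnegative at $-1$ and nonpositive at $1$. Let $m_t$ be one of its zeros. The average gain is then zero, so every $v$ gains $O(\sqrt{Td\ln T})$ on every prefix. The net point nearest to $u$ gives (5).

For the efficient version, choose a polynomial $\tilde\psi(m,z)$, of constant degree $b$, within $\delta/(2K)$ of $\psi$ on $[-1,1]^2$. Let $\Phi(m,x)=(m^ix^{\otimes j})_{0\le i,j\le b}$. Maintain $g=\sum_s(Y_s^w-m_s)\Phi(m_s,x_s)$ over the past rounds, and put $\varphi(m)=\langle g,\Phi(m,x_t)\rangle$.

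Choose $m_t=1$ if $\varphi(1)\ge0$, and otherwise $m_t=-1$ if $\varphi(-1)\le0$. In the remaining case, use bisection to find $m_t$ with $|\varphi(m_t)|\le1$. Then $(Y_t^w-m_t)\varphi(m_t)\le2$, so $\|g\|^2\le CT$ at all times. Since $\tilde\psi(m,u^\top x)=\langle w,\Phi(m,x)\rangle$ with $\|w\|\le Cd^b$, the sum in (5) is at most $\delta|S|/K+Cd^b\sqrt T$. All inner products can be computed from the numbers $x_s^\top x_t$. ∎

### Redundant points and the strong predictor

We use the linear analogue of greedy forest packing [15]. Keep $J=\lceil\xi T/\hat r\rceil$ layers, initially empty. Put each arriving point into the first layer whose span does not contain it. If there is no such layer, the point is *redundant*.

**Lemma 3.** A subspace of dimension $r$ contains at most $rJ$ non-redundant points. The redundant points span at most $\hat r/\xi$ dimensions.

*Proof.* Each layer is linearly independent, which gives the first claim. The span of each layer contains the next layer, so the last layer is the smallest and has at most $T/J$ points. Its span contains all redundant points. ∎

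The strong predictor uses the Vovk–Azoury–Warmuth form of regularized least squares [2, 18]. With regularization $a$ and labels in $[-1,1]$, its cumulative square loss exceeds that of $u$ by at most $a\|u\|^2+\ln\det(I+a^{-1}\sum_tx_tx_t^\top)$. Take $a=d^{-2}$. If $d\le T$ and the points span at most $n\ge1$ dimensions, this is at most $5n\ln T$.

**Lemma 4.** On a fixed set of rounds as above, feed each strong label to this forecaster independently with probability $\sigma$. Predicting with the sign of its forecast $\widehat\Delta_t$ gives regret at most $\sqrt{5nT\ln T/\sigma}$ on these rounds.

*Proof.* The forecast does not depend on the current coin or label. Taking expectations in the square loss bound therefore gives $\sigma\,\mathbb E\sum_t(\widehat\Delta_t-\Delta_t)^2\le5n\ln T$. The regret of a round is at most $|\widehat\Delta_t-\Delta_t|$. Apply the Cauchy–Schwarz inequality. ∎

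## 4 Analysis of the Audit

Fix a set $S$ of rounds and polynomials $q_t(z)=\sum_{j\le k}c_{tj}z^j$ with $|c_{tj}|\le K$. The polynomials may depend on the labels in any way, but not on the audit's coins. Let $P$ be the orthogonal projector of $\mathbb R^S$ onto $\{(v^\top x_t)_{t\in S}:v\in\mathbb R^d\}$. Then

$$P\Delta=\Delta,\qquad\sum_sP_{ts}^2=P_{tt},\qquad\sum_tP_{tt}\le d .$$

For $\xi\in(0,1/2]$, put

$$\lambda=\frac d{\xi T},\qquad\pi=\frac{d^{1-1/k}}{\xi^2T},\qquad L=\{t\in S:P_{tt}\le\lambda\}.$$

Select each round independently with probability $\pi$. Let $Z_s=Y_s^s/\pi$ if round $s$ is selected, and $Z_s=0$ otherwise. Writing $[z^j]$ for the coefficient of $z^j$, define

$$U_{tj}=j!\,[z^j]\prod_{s\in S}(1+zP_{ts}Z_s),\qquad U=\sum_{t\in L}\sum_{j\le k}c_{tj}U_{tj}.$$

The audit returns the median $\widehat Q$ of $\lceil32\ln T\rceil$ copies of $U$ with independent coins. It is computable in polynomial time.

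**Lemma 5.** There is $C_0=C_0(k,K)$ such that, if $T\ge10d\ln T/\xi^3$, then with probability at least $1-3T^{-4}$,

$$\Big|\widehat Q-\sum_{t\in S}q_t(\Delta_t)\Big|\le C_0\xi T .$$

*Proof.* The hypothesis gives $\pi\le1$ and $\lambda\le\xi^2/4$. In particular $|P_{ts}|\le1/2$ for $t\in L$. At most $d/\lambda=\xi T$ rounds lie outside $L$, and they contribute $O(\xi T)$ to the target sum.

Write $Y$ for the vector of strong labels. For $t\in L$, Hoeffding's inequality gives

$$\mathbb P\big(|(PY)_t-\Delta_t|>\xi\big)\le2e^{-\xi^2/(2\lambda)}\le2T^{-5}.$$

Condition on all labels, and assume that none of these deviations occurs. Now $Z_s=Y_s+\zeta_s$, where the $\zeta_s$ are independent and centered, with variance at most $1/\pi$. For complex $|z|\le1$,

$$\prod_s(1+zP_{ts}Z_s)=A_t(z)\prod_s\big(1+zV_{ts}(z)\zeta_s\big), \tag{6}$$

where

$$A_t(z)=\prod_s(1+zP_{ts}Y_s),\qquad V_{ts}(z)=\frac{P_{ts}}{1+zP_{ts}Y_s}.$$

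*Bias.* Since $|\ln(1+w)-w|\le|w|^2$ for $|w|\le1/2$, we have $A_t(z)=\exp(z\Delta_t+\omega)$ with $|\omega|\le\xi+\lambda\le2\xi$. Thus $|A_t(z)|\le e^2$ and $|A_t(z)-e^{z\Delta_t}|\le4e\xi$. As $\mathbb E\,U_{tj}=j!\,[z^j]A_t(z)$, Cauchy's estimate gives $|\mathbb E\,U_{tj}-\Delta_t^j|\le4e\,j!\,\xi$. The bias of $U$ is therefore $O(\xi T)$.

*Variance.* Fix $j$ and expand

$$\sum_{t\in L}c_{tj}U_{tj}=\sum_{I\subseteq S,\ |I|\le j}\gamma_I\prod_{s\in I}\zeta_s .$$

The monomials are orthogonal, so the variance is at most $\sum_{i=1}^j\pi^{-i}\sum_{|I|=i}\gamma_I^2$. By (6), $\gamma_I$ is the average over $|z|=1$ of

$$j!\,z^{|I|-j}\sum_{t\in L}\beta_t\prod_{s\in I}V_{ts}(z),\qquad\text{where }\beta_t=c_{tj}A_t(z),\quad|\beta_t|\le Ke^2 .$$

Let $V_t$ be row $t$ of the $L\times S$ matrix $V=V(z)$. Jensen's inequality yields

$$\sum_{|I|=i}\gamma_I^2\le j!^2\max_{|z|=1}\Big\|\sum_{t\in L}\beta_tV_t^{\otimes i}\Big\|^2. \tag{7}$$

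From $|V_{ts}|\le2|P_{ts}|$ we get $\|V_t\|^2\le4\lambda$ and $\|V\|_F^2\le4d$. Moreover $|V_{ts}-P_{ts}|\le2P_{ts}^2$, and the matrix $(2P_{ts}^2)$ has row and column sums at most 2. Hence $\|V\|_{\mathrm{op}}\le3$.

For $i=1$, the squared norm in (7) is thus at most $9K^2e^4T$. For $i\ge2$ it is at most

$$K^2e^4\sum_{t,t'\in L}|\langle V_t,V_{t'}\rangle|^i\le K^2e^4(4\lambda)^{i-2}\|VV^*\|_F^2\le36K^2e^4(4\lambda)^{i-2}d .$$

Summing over $i$ and $j$,

$$\operatorname{Var}U\le C\Big(\frac T\pi+\sum_{i=2}^k\frac{d\lambda^{i-2}}{\pi^i}\Big)=CT^2\Big(\frac{\xi^2}{d^{1-1/k}}+\sum_{i=2}^k\xi^{i+2}d^{\,i/k-1}\Big)\le Ck\,\xi^2T^2 .$$

By Chebyshev's inequality, each copy of $U$ has error at most $C_0\xi T$ with conditional probability at least $3/4$. The copies are conditionally independent, so their median fails with probability at most $T^{-4}$. ∎

The lemma is of use without a weak annotator. Since $|z|$ is within $\varepsilon$ of a polynomial of degree $O(1/\varepsilon)$, the Bayes error rate of any fixed stream with $T\ge C_\varepsilon d\ln T$ can be estimated within $\varepsilon$ from $O_\varepsilon(d^{1-\Omega(\varepsilon)}\ln T)$ strong labels.

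**Proof of Theorem 1.** Set $C_1=12K+C_0$ and $\xi=c/\ln T$, with $c$ a small constant. Choose the constant in the theorem so large that Lemmas 2 and 5 apply and $T/\ln^2T\le\xi T$. Note that $\hat r\le2d\le\xi T$. The strong predictor samples at rate $\sigma=\hat r\ln T/(\xi^3T)\le1$. All coins are tossed before $x_t$ is seen, so the learner is blind.

Condition on the history at the start of a phase, and imagine the phase continued until round $T$. The redundant rounds are then fixed, and the forecasts $m_t$ depend only on weak labels. With probability at least $1-4T^{-3}$, both of the following hold for every prefix $S$ of the non-redundant rounds:

- the audit errs by at most $C_0\xi T$, by Lemma 5;
- $\sum_{t\in S}(\Delta_t^w-Y_t^w)\psi(m_t,\Delta_t)\le\xi T$, by Azuma's maximal inequality.

Call the phase *good* in this case. There are at most $2+\log_2d$ phases, so the runs with a bad phase add $O(1)$ to both $R_T$ and $\mathbb E[D_T]$.

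*A good phase with $\hat r\ge r$ raises no alarm.* By Lemma 3, at most $rJ\le2\xi T$ rounds of $S$ have their point in the subspace $W$ defining the rank. As $e_t\le2$, we get $\sum_{t\in S}e_t\le5\xi T$. Then (2) and (5) give

$$\sum_{t\in S}\psi(m_t,\Delta_t)^2\le\frac\delta K|S|+12\xi T .$$

By (3), $\widehat Q\le(\varepsilon_k+2\delta)|S|+(12K+C_0)\xi T$, as claimed.

*Regret.* A good phase raises no alarm before its last round. This includes a phase with $\hat r\ge d$, by the previous paragraph. By the first inequality in (3), its non-redundant rounds incur regret at most

$$(\varepsilon_k+2\delta)|S|+(C_0+C_1)\xi T+1 .$$

By Lemmas 3 and 4, the redundant rounds of a phase incur expected regret at most $\sqrt5\,\xi T$. Summing over phases gives $R_T\le(\varepsilon_k+2\delta)T+O(\xi T\ln T)$. This is at most $\varepsilon T$ when $c$ is small.

*Queries.* A phase makes $O((d^{1-1/k}+\hat r\ln T)\ln^3T)$ strong queries in expectation. If all phases are good, $\hat r$ never exceeds $2\max\{r,1\}$. Summing over these phases gives the bound. The running time follows from Lemma 2. ∎

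## 5 Lower Bounds

**Proof of Theorem 2.** Each part uses a random instance, with law $\mathbb P_1$, and numbers $\varepsilon'>\varepsilon$ and $n$. Choose $\eta\in(0,1/6)$ so that $\varepsilon\le(1-\eta)(1-6\eta)\varepsilon'$. We will ensure that, after any history with at most $n$ strong queries, the next round has expected regret at least $(1-\eta)\varepsilon'$. Safety then forces

$$\mathbb P_1(D_T\le n)\le1-6\eta. \tag{8}$$

In all three parts the weak labels are i.i.d. and independent of $u$, the points and the strong labels.

(a) Draw each $x_t$ uniformly from the first $r$ basis vectors. Let $u_1,\dots,u_r$ be fair signs, with the other coordinates zero, and let the weak labels be fair. Take $\varepsilon'=1/2$ and $n=\eta r$. After at most $n$ queries, the next point has never been queried with probability at least $1-\eta$. Its expected regret is then $1/2$. By (8), $D(r)\ge6\eta^2r$.

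(b) Choose $m,\nu_0,\nu_1$ as in (1), with $k-1$ matching moments and $\varepsilon'=\mathbb E_{\nu_1}[z_-]>\varepsilon$. Draw each $x_t$ uniformly from the $d$ basis vectors, and give the weak labels mean $m$. Under $\mathbb P_b$, for $b\in\{0,1\}$, the coordinates of $u$ are i.i.d. from $\nu_b$. The instances drawn under $\mathbb P_0$ have rank 0.

Let $n=\eta d^{1-1/k}$. Under $\mathbb P_1$, the margin of a never-queried point has law $\nu_1$ given the history. Its mean is nonnegative, so either prediction has expected regret at least $\varepsilon'$. Since $n\le\eta d$, (8) holds.

The joint law of at most $k-1$ labels of one point depends only on the first $k-1$ moments. So a transcript in which no point is queried $k$ times has the same probability under $\mathbb P_0$ and $\mathbb P_1$. For a blind learner the queried points are i.i.d. uniform. The first $\lfloor n\rfloor$ of them contain a $k$-fold repetition with probability at most $n^k/d^{k-1}\le\eta$. Therefore $\mathbb P_0(D_T\le n)\le1-5\eta$, and $D(0)\ge5\eta n$.

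(c) Let $a=\lfloor d^{1/3}\rfloor$, and arrange $a^3$ coordinates in $a$ rows of length $a^2$. In each row, $x_t$ has a single nonzero entry $a^{-1/2}$, at an independent uniform position. The weak labels are fair. Under $\mathbb P_0$ we take $u=0$, so the rank is 0. Under $\mathbb P_1$ we choose a uniform row $i^*$, fill it with independent fair entries $\pm\sqrt a$, and set the other entries of $u$ to zero.

Take $\varepsilon'=1/2$ and $n=\eta a/\ln T$. After at most $n$ queries, the next point occupies an unqueried position in row $i^*$ with probability at least $1-\eta$. So (8) holds.

Say that a set of rounds *collides* in a row if two of its points occupy the same position there. A fixed set of at most $n$ rounds collides in each row independently, with probability at most $\eta^2$. It therefore collides in $3\eta a$ or more rows with probability at most $(e\eta/3)^{3\eta a}\le e^{-3\eta a}$. If $n\ge1$, a union bound over at most $T^n$ sets leaves a failure probability of at most $e^{-2\eta a}\le T^{-2}\le\eta$. If $n<1$, there are no collisions.

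Couple $\mathbb P_0$ and $\mathbb P_1$ so that the transcripts agree until the queried rounds collide in row $i^*$. Under $\mathbb P_0$, the row $i^*$ is independent of the transcript. Hence

$$\mathbb P_0(D_T\le n)\le\mathbb P_1(D_T\le n)+3\eta+\eta\le1-2\eta,$$

and $D(0)\ge2\eta n$. ∎

Theorem 1 would fail if the stream could react to strong queries. Such a stream can repeat a basis vector until it is queried and then move to the next one. The cases $u=0$ and $u$ uniform in $\{-1,+1\}^d$ are then indistinguishable for $d$ queries, and the argument above gives $D(0)=\Omega(d)$.

## 6 Unbiased Annotators

In this section all constants are absolute.

**Proof of Theorem 3(a).** Let $m_t$ be the clipped least squares forecast of Section 3, now trained on the weak labels. Predict $\operatorname{sgn}(m_t)$ until an alarm is raised. Afterwards use Lemma 4 with $\sigma=20d\ln T/(\varepsilon^2T)$, which adds regret at most $\varepsilon T/2$.

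For a prefix of the stream, with projector $P$, let $v=Y^s-m$ and

$$F=\|PY^s-m\|^2=\|Pv\|^2+\|(I-P)m\|^2 .$$

Apply Hoeffding's inequality along an orthonormal basis of the range of $P$. With probability at least $1-1/T$, every prefix satisfies

$$\big|\sqrt F-\|\Delta-m\|\big|\le\|P(Y^s-\Delta)\|\le C\sqrt{d\ln T}. \tag{9}$$

Put $\tau=\varepsilon^2T/16$. Select each round with probability $\pi=C'\sqrt d/\tau$, and let $B_s$ indicate selection. Estimate $F$ by

$$\widehat F=\pi^{-2}\sum_{s\ne t}P_{st}v_sv_tB_sB_t+\|(I-P)m\|^2 .$$

Given the labels, the bias is at most $\sum_tP_{tt}v_t^2\le4d$. Let $P'$ be the off-diagonal part of $P$. Expanding in the centered variables $v_s(B_s/\pi-1)$ gives

$$\operatorname{Var}\widehat F\le\frac{16\|P'v\|^2}\pi+\frac{32\|P'\|_F^2}{\pi^2}\le\frac{32F+128d}\pi+\frac{32d}{\pi^2}.$$

For large $C'$, it follows that $|\widehat F-F|\le(F+\tau)/10$ with probability at least $3/4$. The median of $O(\ln T)$ copies satisfies this on every prefix with probability at least $1-1/T$. Raise the alarm when the median exceeds $\tau$.

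Before the alarm, $F\le11\tau/9$, so $\|\Delta-m\|^2\le2\tau$ by (9). The regret up to the alarm is at most $\sqrt{2\tau T}+1$. Thus $R_T\le\varepsilon T/\sqrt8+\varepsilon T/2+O(1)\le\varepsilon T$.

It remains to bound false alarms. The square loss bound gives

$$\|m-\Delta\|^2\le5d\ln T+2\langle m-\Delta,\Delta^w-\Delta\rangle+2\langle m-\Delta,Y^w-\Delta^w\rangle .$$

By the exponential supermartingale inequality, the last inner product is at most $\|m-\Delta\|^2/8+4\ln T$ with probability at least $1-1/T$. It follows that

$$\|m-\Delta\|^2\le26d\ln T+8\|\Delta^w-\Delta\|^2 .$$

If $\|\Delta^w-\Delta\|^2\le c\varepsilon^2T$, then (9) gives $F\le\tau/2$ on every prefix. So an alarm has probability $O(1/T)$, and otherwise only the audit makes strong queries. ∎

**Proof of Theorem 3(b).** Draw the $x_t$ uniformly from the unit sphere, and let the weak labels be independent fair signs. Under $\mathbb P_0$ take $u=0$. Under $\mathbb P_1$ take $u\sim N(0,\kappa^2I)$ with $\kappa=8\varepsilon$, and give $Y_t^s$ mean $\operatorname{clip}(\Delta_t)$. Since $\kappa^2\ln T$ is small, this is a valid instance except with probability at most $T^{-2}+\kappa^2$.

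Let $n=\eta\sqrt d/(\kappa^2\ln T)$ for a small constant $\eta$. We have $n\ge1$ if $c$ is small enough. Suppose that $\mathbb E_0[D_T]\le\eta n$, and truncate the learner so that it makes at most $n$ queries. Let $B_t$ indicate a query of the truncated learner, and let $\mu_t$ be the posterior mean of $u$ before round $t$. Expectations below are under $\mathbb P_1$.

A sign with mean $b$ has Kullback–Leibler divergence at most $b^2$ from a fair sign. By the chain rule and Gaussian tail bounds, the mutual information $\mathcal I$ between $u$ and the transcript satisfies

$$\mathcal I\le\mathbb E\sum_tB_t\Delta_t^2\le n\,\mathbb E\max_t\Delta_t^2\le Cn\kappa^2\ln T .$$

Any law with mean $\mu$ has divergence at least $\|\mu\|^2/(2\kappa^2)$ from the prior. With Doob's inequality, this gives

$$\mathbb E\max_t\|\mu_t\|^2\le8\kappa^2\mathcal I\le C\eta\kappa^2\sqrt d. \tag{10}$$

Given the history and $x_t$, the mean of $Y_t^s$ is $\mu_t^\top x_t$ plus a clipping error of second moment at most $T^{-3}$. The point $x_t$ is independent of $\mu_t$. So $(\mu_t^\top x_t)^2\le C\|\mu_t\|^2\ln T/d$, except with conditional probability at most $T^{-3}$. The divergence of the transcript under $\mathbb P_1$ from the transcript under $\mathbb P_0$ is therefore at most

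$$\frac{Cn\ln T}d\,\mathbb E\max_t\|\mu_t\|^2+O(1/T)\le C\eta^2+O(1/T).$$

By the inequalities of Markov and Pinsker, the truncation takes effect with $\mathbb P_1$-probability $O(\eta+T^{-1/2})$.

By (10), the expected regret of the truncated learner in each round is

$$\tfrac12\big(\mathbb E|\Delta_t|-\mathbb E[\hat y_t\,\mu_t^\top x_t]\big)\ge\tfrac12\Big(0.79\,\kappa-\sqrt{\mathbb E\|\mu_t\|^2/d}\Big)\ge\kappa/3 .$$

Discard the runs in which the truncation takes effect or the instance is invalid. If they have probability $\rho$, Cauchy–Schwarz shows that this removes at most $\kappa\sqrt\rho$ per round. Our choice of constants makes $\sqrt\rho\le1/12$. The original learner thus has regret at least $\kappa T/4=2\varepsilon T$ on some valid instance, contradicting safety. Hence $\mathbb E_0[D_T]>\eta n$. ∎

## 7 Conclusion

Under linear label noise and at any fixed accuracy, a learner can rely on a weak annotator without trusting it, at a cost sublinear in the dimension whenever the annotator follows the model of [13]. For blind learners, the exponent is set by the number of moments needed to rule out regret $\varepsilon T$.

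Two limitations remain. In Theorem 1 the constants depend on $\varepsilon$, and polynomial running time requires a polynomially long stream. For fixed $\varepsilon$ and $p$, we also do not know whether choosing strong queries after seeing the points improves the worst-case exponent. Our bounds place that exponent between $1/3$ and $1-1/k$.

## References

[1] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. In *STOC*, 2015.

[2] K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

[3] Y. Baraud. Confidence balls in Gaussian regression. *Annals of Statistics*, 32, 2004.

[4] A. Bhattacharyya, D. Choo, P. G. John, and T. Gouleakis. Learning multivariate Gaussians with imperfect advice. In *ICML*, 2025.

[5] N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. In *ICML*, 2009.

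[6] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] Y. Chen et al. Improved adaptive algorithm for scalable active learning with weak labeler. arXiv:2211.02233, 2022.

[8] O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13:2655–2697, 2012.

[9] S. Goldwasser, G. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. In *ITCS*, 2021.

[10] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

[11] J. Lee, W. Kong, A. Pacchiano, V. Muthukumar, and E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv preprint, 2023.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

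[13] L. Malagò, N. Cesa-Bianchi, and J.-M. Renders. Online active learning with strong and weak annotators. NIPS workshop paper, 2014.

[14] S. Mutreja and J. Shafer. PAC verification of statistical algorithms. In *COLT*, 2023.

[15] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 7, 1992.

[16] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 2009.

[17] R. Urner, S. Ben-David, and O. Shamir. Learning from weak teachers. In *AISTATS*, 2012.

[18] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

[19] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[20] C. Zhang and K. Chaudhuri. Active learning from weak and strong labelers. In *NIPS*, 2015. arXiv:1510.02847.
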